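# Estimating the spectrum of a multifractal wavelet series in white noise

Claude

*Autonomous unpublished manuscript*

We observe, in the white noise model, a random wavelet series whose coefficients are independent and whose distributions at successive levels are linked by a multiplier of unknown law. The multiplier takes its values in $[0,1]$ and gives mass less than $1/2$ to each endpoint; no smoothness is assumed. We prove that the scaling function at any positive order, and the spectrum of singularities at any interior point of its support, can be estimated at a polynomial rate, and we find the exact local minimax exponent. This exponent is the least superharmonic majorant of an explicit function of the complex moments of the multiplier. A single estimator attains it and comes with honest confidence bands. The upper bound for the scaling function extends to wavelet cascades whose coefficients are permuted within each level.

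*Keywords:* minimax rates; multifractal analysis; obstacle problem; random wavelet series

## 1. Introduction

Random wavelet series are among the few processes whose multifractal structure is well understood. Their Hölder exponent varies from point to point. The Hausdorff dimension $d(h)$ of the set where it equals $h$, called the spectrum of singularities, is deterministic and can be computed from the distributions of the coefficients (Jaffard 2000; Aubry and Jaffard 2002). When such a signal is recorded with noise, one may wish to recover either the function or its spectrum.

Gamboa and Loubes (2005) considered both problems for lacunary series, whose spectrum is a line segment described by two parameters. For the first problem, Gloter and Hoffmann (2010) later found the minimax rates over classes attached to a general spectrum. The second has been pursued in the two-parameter model (Gamboa and Loubes 2007; Loubes and Paindaveine 2011). In applications such as turbulence, however, the shape of the spectrum is the main unknown. To our knowledge, no optimal rate is available for an unknown shape.

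We study this question for the self-similar series of Aubry and Jaffard (2003),

$$f=\sum_{j\ge0}\sum_{k=0}^{2^j-1}w_{jk}\psi_{jk},\qquad w_{jk}\stackrel{\mathrm{law}}{=}W_0W_1\cdots W_j. \tag{1.1}$$

The $w_{jk}$ are independent, and the multipliers $W_1,W_2,\dots$ have a common unknown law $P$ on $[0,1]$, with mass less than $1/2$ at each endpoint. The spectrum is a Legendre transform of the scaling function $\zeta(q)=-\log_2\mathrm E W_1^q$. The periodized wavelets $\psi_{jk}$ are normalized so that $(2^{j/2}\psi_{jk})$ is orthonormal. Observing $f$ in white noise then amounts to observing

$$Y_{jk}=2^{-j/2}w_{jk}+\varepsilon\xi_{jk},\qquad \varepsilon=\sigma/\sqrt n, \tag{1.2}$$

where $\sigma$ is known and the $\xi_{jk}$ are independent standard Gaussian variables, independent of $f$.

We show that the local minimax rate for $\zeta(q)$ is $\varepsilon^{u(q)+o(1)}$. The function $u$ solves an obstacle problem in the half-plane of complex orders, and it also gives the rate for $d(h)$. It is positive everywhere, so no positive order is out of reach. It also singles out the lacunary series: only at these can the spectrum be estimated with the exponent of the square root of the number of coefficients above the noise.

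The closest nonparametric results concern structure functions, that is, empirical moments, of cascades observed without noise. These estimators are consistent only below a critical order, and obey a central limit theorem below half of it (Ossiander and Waymire 2000; Resnick *et al.* 2003; Ludeña and Soulier 2014). Multiplier methods go further by dividing a coefficient by its parent (Chhabra and Sreenivasan 1991). This is not possible in (1.1), where locations carry no information.

Several of our tools have a history. Arneodo *et al.* (1997) estimated the law of the multiplier by comparing distributions at two scales. The set where our obstacle is positive is the classical region of $L^2$ convergence for complex martingales of branching random walks (Biggins 1992; Derrida *et al.* 1993). Polyanskiy and Wu (2019) used complex analysis to compute minimax exponents in other problems. Our lower bound borrows from Demailly (1992) the approximation of a subharmonic function by means of the Ohsawa–Takegoshi theorem.

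Section 2 describes the model and defines $u$. Section 3 constructs the estimator and states the upper and lower bounds. Section 4 deals with dependent coefficients, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Self-similar wavelet models

### 2.1. Scaling function and spectrum

Let $\mathcal P$ be the set of probability laws $P$ on $[0,1]$ such that $P\{0\}<1/2$ and $P\{1\}<1/2$. In (1.1), the factors $W_0,W_1,\dots$ are independent and $W_i\sim P\in\mathcal P$ for $i\ge1$. The prefactor $W_0$ takes its values in $[-1,1]$ and is not almost surely zero. Its law is fixed and may be unknown. We write $\mathbb P_P$ for the law of the observations. The model is a wavelet version of the one proposed for turbulence by Castaing *et al.* (1990).

For $W\sim P$, the function $\zeta_P(q)=-\log_2\mathrm EW^q$ is analytic, concave and strictly increasing on $(0,\infty)$. It takes the value $1$ at a unique point $q_c$. Set

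$$h_{\min}=\sup_{q>0}\frac{\zeta_P(q)-1}{q},\qquad h_{\max}=\frac1{q_c},\qquad d_P(h)=\inf_{q\ge q_c}\{1+qh-\zeta_P(q)\}. \tag{2.1}$$

For a wavelet in the Schwartz class, the spectrum of $f$ is almost surely equal to $d_P$ on $[h_{\min},h_{\max}]$, and no other exponent occurs (Aubry and Jaffard 2003, Theorem 2 and Section 4). For $h>h_{\min}$, the function minimized in (2.1) is convex, analytic and tends to infinity. It therefore has a unique minimizer, denoted by $q_h$.

We call $P$ *lacunary* if $W$ takes a single non-zero value, say $2^{-\alpha}$ with probability $2^{\eta-1}$. When $W_0=1$, level $j$ then contains about $2^{\eta j}$ coefficients equal to $2^{-\alpha j}$, and $d_P(h)=\eta h/\alpha$. The class $\mathcal P$ also contains the log-Poisson and log-Gamma laws for which $W<1$. It does not contain the log-normal laws.

**Remark 2.1.** Gamboa and Loubes (2005) fix the number of non-zero coefficients at each level, and add noise of variance $\sigma^2/n$ to $w_{jk}$ itself. We use the usual normalization of white noise, so their rates and ours are not directly comparable.

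### 2.2. The rate exponent

Let $\mathbb H=\{z\in\mathbb C:\Re z>0\}$. With the convention $0^z=0$, define

$$m_P(z)=2\,\mathrm E\,(W/\sqrt2)^z,\qquad \Re z\ge0 .$$

Thus $\zeta_P(q)=1-q/2-\log_2m_P(q)$. We drop the index $P$ when no confusion can arise. On $[0,\infty)$, $m$ decreases strictly from $m(0)\in(1,2]$ to $0$. Let $p$ be the solution of $m(p)=1$. We have $p<2$ and $p<q_c$. By renewal theory, the expected number of pairs $(j,k)$ with $2^{-j/2}|w_{jk}|>\varepsilon$ is of order $\varepsilon^{-p}$.

The *obstacle* is the function

$$\kappa_P(z)=\Big(\Re z-\inf\{s>0:\ m(2s)<|m(z)|^2\}\Big)_+ , \tag{2.2}$$

with $\inf\emptyset=\infty$. The *rate exponent* is

$$u_P(z)=\inf\{v(z):\ v\text{ superharmonic on }\mathbb H,\ v\ge\kappa_P\}. \tag{2.3}$$

**Lemma 2.1.** *We have $\kappa(\bar z)=\kappa(z)$, $0\le\kappa(z)\le\min(\Re z,p/2)$ and $\kappa(p)=p/2$. The function $\kappa$ is uniformly continuous on every strip $0\le\Re z\le B$. The function $u$ is superharmonic and positive on $\mathbb H$.*

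These definitions have a simple interpretation. The coefficients above the noise measure the single number $m(z)$ with accuracy about $\varepsilon^{\kappa(z)}$, which is no accuracy at all where $\kappa(z)=0$. But the difference of two functions $m_P$ and $m_Q$ is holomorphic, so the logarithm of its modulus is subharmonic. Accuracy obtained at some complex orders therefore spreads to all the others, and $u$ measures by how much.

## 3. Nonparametric estimation

### 3.1. A histogram estimator

We use only the levels $j\le J=\lfloor\log_2n\rfloor$, and only the counts

$$N_j(t)=\#\{k:|Y_{jk}|>t\},\qquad t\ge0 .$$

Given a law $H$ on $[0,1]$, let $U\sim H$ and $\xi\sim\mathcal N(0,1)$ be independent, and set

$$N_j^H(t)=2^j\,\mathbb P\big(|2^{-j/2}U+\varepsilon\xi|>t\big),\qquad D_j(H)=\sup_{t\ge0}\big|N_j(t)^{1/2}-N_j^H(t)^{1/2}\big| .$$

Write $H\cdot Q$ for the law of the product of independent variables with laws $H$ and $Q$. We accept a candidate $Q$ if it carries a good fit of each level to a good fit of the next:

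$$\mathcal C_n=\big\{Q\in\mathcal P:\ \forall j<J\ \ \exists H,\ \ D_j(H)<\log n,\ \ D_{j+1}(H\cdot Q)<\log n\big\}. \tag{3.1}$$

This set is open for weak convergence. Fix a dense sequence in $\mathcal P$, and let $\hat P_n$ be its first term lying in $\mathcal C_n$, or its first term if $\mathcal C_n$ is empty. Our estimators are $\zeta_{\hat P_n}$ and $d_{\hat P_n}$. The confidence bands are the ranges of $\zeta_Q$ and $d_Q$ as $Q$ runs over $\mathcal C_n$.

### 3.2. Rates of convergence

Put $\pi_n=6n\exp\{-(\log n-2)^2\}$, which decreases faster than any power of $n$.

**Theorem 3.1.** *(a) For $n\ge8$ and every $P\in\mathcal P$, we have $\mathbb P_P(P\notin\mathcal C_n)\le\pi_n$.*

*(b) Let $P,P_n\in\mathcal P$, with $P_n\to P$ weakly. Let $K\subset(0,\infty)$ be compact and let $\delta>0$. For $n$ large enough, with $\mathbb P_{P_n}$-probability at least $1-\pi_n$, we have $\hat P_n\in\mathcal C_n$ and*

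$$|\zeta_Q(q)-\zeta_{P_n}(q)|\le\varepsilon^{u_P(q)-\delta}\qquad\text{for all }q\in K\text{ and }Q\in\mathcal C_n. \tag{3.2}$$

In particular, the bound is uniform over the total variation neighbourhoods

$$\mathcal V_n(P)=\Big\{Q\in\mathcal P:\ \sup_A|Q(A)-P(A)|\le1/\log n\Big\}.$$

The next theorem shows that the exponent cannot be improved on them.

**Theorem 3.2.** *For all $P\in\mathcal P$, $q>0$ and $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{Q\in\mathcal V_n(P)}\mathbb P_Q\big(|T-\zeta_Q(q)|\ge\varepsilon^{u_P(q)+\delta}\big)\ge\frac12 . \tag{3.3}$$

*The infimum is over all estimators based on the whole array $(Y_{jk})_{j\ge0}$. They may depend on $P$ and on the law of $W_0$.*

The same exponent governs the spectrum.

**Theorem 3.3.** *Let $P\in\mathcal P$, and let $h_{\min}$, $h_{\max}$ and $q_h$ refer to $P$.*

*(a) Under the assumptions of Theorem 3.1(b), let $K'\subset(h_{\min},h_{\max})$ be compact. For $n$ large enough, with probability at least $1-\pi_n$,*

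$$|d_Q(h)-d_{P_n}(h)|\le\varepsilon^{u_P(q_h)-\delta}\qquad\text{for all }h\in K'\text{ and }Q\in\mathcal C_n .$$

*(b) For $h\in(h_{\min},h_{\max})$, inequality (3.3) holds with $d_Q(h)$ in place of $\zeta_Q(q)$ and $u_P(q_h)$ in place of $u_P(q)$.*

**Remark 3.1.** The set $\mathcal C_n$ depends neither on $P$, nor on $q$, nor on $h$. Hence adaptation costs nothing in the exponent, even for bands whose coverage is uniform over $\mathcal P$. Optimality is meant in the local minimax sense, and faster rates may hold within a parametric subfamily.

### 3.3. Behaviour of the exponent

**Proposition 3.4.** *Let $P\in\mathcal P$.*

*(i) We have $0<u(q)\le\min(q,p/2)$ and $u(p)=p/2$. Moreover, $u(q)=q$ whenever $m(q)^2\ge m(0)$.*

*(ii) If $P$ is lacunary, then $u(q)=\min(q,p/2)$. Otherwise, $u(q)<p/2$ for every $q\ne p$.*

*(iii) If $P$ has a density on $(0,1]$, then $c/q\le u(q)\le C/q$ for $q\ge p$, with $c,C>0$ depending on $P$. If $P$ is purely atomic, then $\inf_{q\ge p}u(q)>0$.*

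Since $q_h\ge q_c>p$, assertion (ii) gives a dichotomy. At a lacunary law, $p=2\eta/(2\alpha+1)$ and the spectrum is estimated at the rate $n^{-\eta/(4\alpha+2)+o(1)}$. This is the square-root rate $\varepsilon^{p/2+o(1)}$, and it requires no relation between $\alpha$ and $\eta$. At any other law, every interior point of the spectrum has a strictly smaller exponent than $p/2$.

Assertion (iii) shows that high orders are easier for a discrete multiplier than for one with a density. The reason is that $m$ is then almost periodic on vertical lines, so that informative orders are found arbitrarily far from the real axis.

## 4. Dependent coefficients with unknown locations

The estimator does not rely on independence. Consider a cascade on the dyadic tree (Arneodo *et al.* 1998),

$$c_{00}=1,\qquad c_{j+1,k}=c_{j,\lfloor k/2\rfloor}W_{j+1,k},$$

where the $W_{jk}$ are independent with law $P\in\mathcal P$. Suppose that, at each level, $(|w_{jk}|)_k$ is a permutation of $(c_{jk})_k$. The permutations and the signs are unknown. They may depend on the cascade, but they and the cascade are jointly independent of the noise. Let $S$ be the event that every level contains a non-zero coefficient.

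**Theorem 4.1.** *In this model, Theorem 3.1(a) still holds. For every compact $K\subset(0,\infty)$ and every $\delta>0$, the probability that $S$ occurs and (3.2) fails with $P_n=P$ tends to zero.*

Thus the critical order of structure functions is not a limit on what histograms can reveal, even for a noisy cascade. We do not claim that $u$ is optimal in this model.

## 5. Concluding remarks: Beyond the exponent

Our results identify the power of $n$ in the optimal rate, but not the factor $n^{o(1)}$. They do not cover the endpoints of the spectrum. Boundedness of the multiplier is used in an essential way: it prevents a coefficient lying below the noise from contributing to those above the noise at the next level. The log-normal case therefore needs a further argument. Finally, we have not studied how to compute $\hat P_n$ efficiently.

## Appendix

### A.1. Technical lemmas

Set $L=\log(1/\varepsilon)$ and $a=\frac12\log2$. The constants $c$ and $C$ do not depend on $n$, $j$ or $x$. We write $\mathcal LF(z)=\int e^{-zx}F(x)\,dx$.

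Let $\nu_P$ be twice the law of $a-\log W$, restricted to $\{W>0\}$. This measure is carried by $[a,\infty)$, has mass at most $2$, and has Laplace transform $m_P$. For a law $H$ on $[0,1]$ and $U\sim H$, put

$$F_j^H(x)=2^j\,\mathbb P(2^{-j/2}U>e^{-x}).$$

This function is non-decreasing and vanishes for $x\le ja$. Moreover,

$$F_{j+1}^{H\cdot Q}=\nu_Q*F_j^H\le2F_j^H . \tag{A.1}$$

We also fix a $C^\infty$ probability density $\beta$ supported in $[1,2]$.

Three classical results will be used.

- **Compactness** (Hörmander 1983, Theorem 4.1.9). A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function.
- **Extension** (Ohsawa and Takegoshi 1987). There is an absolute constant $C_0$ with the following property. If $v$ is subharmonic on the unit disc and $v(0)>-\infty$, then some holomorphic $F$ satisfies $F(0)=e^{v(0)}$ and $\int|F|^2e^{-2v}\le C_0$.
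- **Cramér's lower bound** (Dembo and Zeitouni 1998, Section 2.2), applied to $\nu/m(0)$. For $b'>b\ge0$,
$$\liminf_{j\to\infty} j^{-1}\log\nu^{*j}([0,jb'])\ge\inf_{s>0}\{\log m(s)+sb\}.$$

**Lemma A.1.** *Let $X_1,\dots,X_M$ be independent real random variables, and let $N(t)=\#\{i:X_i>t\}$. For $y>0$,*

$$\mathbb P\Big(\sup_t\big|N(t)^{1/2}-(\mathrm EN(t))^{1/2}\big|>y+1\Big)\le2Me^{-y^2}.$$

The second lemma removes the noise.

**Lemma A.2.** *Let $0<\delta<1$. There is a constant $C$ such that, for $n$ large enough and $j\le J$, the inequalities $D_j(H)<\log n$ and $D_j(H')<\log n$ imply*

$$|\beta*(F_j^H-F_j^{H'})(x)|\le CL^2\{1+F_j^H(x)^{1/2}\},\qquad x\le(1-\delta)L .$$

The third lemma shows where the obstacle comes from. Given $P\in\mathcal P$ and laws $H_0,H_1,\dots$ on $[0,1]$, put

$$F_j=F_j^{H_j},\qquad R_0=F_0,\qquad R_{j+1}=F_{j+1}-\nu_P*F_j,$$

$$\Omega_n=\{D_j(H_j)<\log n\text{ and }D_{j+1}(H_j\cdot P)<\log n\text{ for all }j<J\}.$$

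On $\Omega_n$ we have $P\in\mathcal C_n$.

**Lemma A.3.** *Suppose that, for some $A,s,\rho>0$,*

$$F_j(x)^{1/2}+|R_j(x)|\le A\rho^je^{sx}\qquad\text{for all }j\text{ and }x. \tag{A.2}$$

*Let $\Re z>s$ and $|m_P(z)|\ge\rho'>\rho$, and set $Z(z)=\sum_{j\ge0}m_P(z)^{-j}\mathcal LR_j(z)$. For $0<\delta<1$ and $n\ge n_0(\delta,\sigma)$, on $\Omega_n$, every $Q\in\mathcal C_n$ satisfies*

$$\big|\mathcal L\beta(z)\,Z(z)\,\{m_P(z)-m_Q(z)\}\big|\le CAL^2\varepsilon^{(1-\delta)(\Re z-s)} .$$

*The constant $C$ depends only on $\delta,\sigma,\rho,\rho'$ and $\Re z-s$.*

The last two lemmas connect the obstacle with its majorant, one in each direction.

**Lemma A.4.** *Let $g_n$ be holomorphic on $\mathbb H$, with $|g_n|\le4$. Suppose that $\limsup_nL^{-1}\log|g_n(z)|\le-\kappa(z)$ for almost every $z$. Then $\limsup_nL^{-1}\log|g_n(q_n)|\le-u(q)$ whenever $q_n\to q>0$.*

**Lemma A.5.** *Extend $\kappa$ by zero to $\Re z\le0$, and let $q,\delta>0$. There exist $M>0$, $r\in(0,1)$ and a function $G$, holomorphic on $\Re z>-2$ and non-negative on the real axis, such that*

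$$|G(z)|\le e^{-M\kappa(z)}|z+2|^{-2}\quad(\Re z\ge-r),\qquad G(q)>e^{-M(u(q)+\delta)} .$$

*Moreover, $u$ is continuous on $(0,\infty)$.*

### A.2. Proofs

**Proof of Lemma 2.1.** Write $\kappa(z)=(\Re z-s(|m(z)|))_+$, where $s(y)=\inf\{s>0:m(2s)<y^2\}$. The function $\min(s(y),B)$ is continuous on $[0,2]$, and $m$ is uniformly continuous on the closed half-plane. This gives the uniform continuity of $\kappa$. Its symmetry is clear.

If $r=\Re z\ge p/2$, the Cauchy–Schwarz inequality gives

$$|m(z)|^2\le m(r)^2\le m(p)\,m(2r-p)=m(2r-p). \tag{A.3}$$

Hence $s(|m(z)|)\ge r-p/2$, with equality at $z=p$. The bounds on $\kappa$ follow.

The lower semicontinuous regularization of $u$ is superharmonic, by the fundamental convergence theorem (Armitage and Gardiner 2001, Section 5.7). It majorizes the continuous function $\kappa$, so it equals $u$. Since $u\ge0$ and $u(p)>0$, the minimum principle gives $u>0$. ∎

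**Proof of Theorem 3.1.** Let $H_j$ be the law of $|w_{jk}|$. Then $H_{j+1}=H_j\cdot P$ and $\mathrm EN_j=N_j^{H_j}$. Lemma A.1 with $y=\log n-2$ shows that $\Omega_n$ has probability at least $1-\pi_n$. This proves (a).

For (b), define $H_j$ and $\Omega_n$ with $P_n$ in place of $P$. On $\Omega_n$ the set $\mathcal C_n$ is open and non-empty, so it contains $\hat P_n$. We show that, for large $n$, (3.2) holds at every point of $\Omega_n$. If not, then along a subsequence it is violated by some outcome in $\Omega_n$, some $Q_n\in\mathcal C_n$ and some $q_n\to q\in K$. Put $g_n=m_{P_n}-m_{Q_n}$.

Here $R_j=0$ for $j\ge1$, so $Z(z)=\mathrm E|W_0|^z/z$. The holomorphic function $Z\,\mathcal L\beta$ does not depend on $n$ and is not identically zero. Fix $z\in\mathbb H$ at which it does not vanish, and suppose that $\kappa_P(z)>0$. Choose $s<\Re z$, $\rho$ and $\rho'$ such that

$$m_P(2s)^{1/2}<\rho<\rho'<|m_P(z)| .$$

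By (2.2), $\Re z-s$ can be taken arbitrarily close to $\kappa_P(z)$. Weak convergence shows that the same inequalities hold with $P_n$ for large $n$. Markov's inequality gives $F_j(x)\le m_{P_n}(2s)^je^{2sx}$, so (A.2) holds with $A=2$. Applying Lemma A.3 with arbitrarily small values of its parameter $\delta$, we obtain

$$\limsup_n L^{-1}\log|g_n(z)|\le-\kappa_P(z).$$

This is also true where $\kappa_P(z)=0$, since $|g_n|\le4$.

Lemma A.4 now yields $|g_n(q_n)|\le\varepsilon^{u_P(q)-o(1)}$. As $u_P(q)>0$ and $m_{P_n}(q_n)\to m_P(q)>0$, the same bound holds for $|\zeta_{Q_n}(q_n)-\zeta_{P_n}(q_n)|$. Since $u_P$ is continuous at $q$, this is a contradiction. ∎

**Proof of Theorem 3.2.** We may assume that $W_0=1$. Indeed, replacing each $Y_{jk}$ by $W_0Y_{jk}+\varepsilon(1-W_0^2)^{1/2}\xi'$, with fresh independent copies of $W_0$ and $\xi'\sim\mathcal N(0,1)$, produces the general model. Throughout the proof, $m,\nu,\kappa$ and $u$ refer to $P$.

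*Step 1: two hypotheses.* Take $G,M,r$ from Lemma A.5, and set

$$g(z)=e^{-\delta L(1+z)}G(z)^{\lceil L/M\rceil}.$$

Then

$$|g(z)|\le e^{-\delta L(1+\Re z)-L\kappa(z)}|z+2|^{-2},\qquad\Re z\ge-r. \tag{A.4}$$

By Laplace inversion on the lines $\Re z=b\ge-r$, we have $g=\mathcal L\gamma$ for a real continuous function $\gamma$ satisfying $|\gamma(y+\delta L)|\le Ce^{-\delta L+by}$. Letting $b\to\infty$ shows that $\gamma$ vanishes below $\delta L$. Taking $b=-r$ shows that it decays exponentially.

Put $\omega=1/(2\log n)$ and $\lambda(x)=(1+x-a)^{-2}1_{x\ge a}$. For large $n$, we have $|\gamma|\le\omega\lambda/2$. The measures

$$\nu_0=(1-\omega)\nu+\omega\lambda\,dx,\qquad \nu_1=\nu_0+\gamma\,dx$$

are therefore positive, with mass at most $2-\omega/2$, and $\|\nu_i-\nu\|\le4\omega$. For large $n$ they equal $\nu_{Q_0}$ and $\nu_{Q_1}$ for two laws $Q_0,Q_1\in\mathcal V_n(P)$. Their Laplace transforms satisfy $m_1-m_0=g$, and $|m_i-m|\le4\omega$ on $\mathbb H$.

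By continuity of $G$, there is a fixed interval $I$ around $q$ on which

$$\zeta_{Q_0}-\zeta_{Q_1}=\log_2(1+g/m_0)\ge c\,\varepsilon^{u(q)+(q+3)\delta}. \tag{A.5}$$

Since $\delta$ is arbitrary, Le Cam's two-point argument reduces the theorem to showing that the Hellinger distance between $\mathbb P_{Q_0}$ and $\mathbb P_{Q_1}$ tends to zero.

*Step 2: a bound at each level.* For $j\ge1$, the measure $\nu_1^{*j}-\nu_0^{*j}$ has the continuous density

$$\Delta_j=\gamma*\sum_{l=0}^{j-1}\nu_1^{*l}*\nu_0^{*(j-1-l)},$$

which vanishes below $\delta L+(j-1)a$. Fix $0<s<B$ and $\rho>\max\{m(2s)^{1/2},m(B)\}$. We claim that, for large $n$ and all $j\ge1$ and $y\ge0$,

$$|\Delta_j(y+\delta L)|\le Ce^{-\delta L}\rho^j\exp\{sy+(B-s)(y-L)_+\}. \tag{A.6}$$

Choose $\max\{m(2s)^{1/2},m(B)\}<\rho_1<\rho_2<\rho_3<\rho$. Let $\chi(z)$ be a smooth function of $|m(z)|$ with values in $[0,1]$, equal to $1$ where $|m|\le\rho_1$ and to $0$ where $|m|\ge\rho_2$. Then $\chi=1$ on the line $\Re z=B$. Also, $\bar\partial\chi$ is bounded on $\Re z\ge s$, because $m'$ is.

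Set $\Phi(z)=\{m_1(z)^j-m_0(z)^j\}e^{z(y+\delta L)}$. Laplace inversion and Stokes' formula give

$$2\pi i\,\Delta_j(y+\delta L)=\int_{\Re z=B}\chi\Phi\,dz=\int_{\Re z=s}\chi\Phi\,dz+2i\iint_{s<\Re z<B}\Phi\,\bar\partial\chi\,dA .$$

Where $|m|\le\rho_2$, we have $|m_i|\le\rho_3$ for large $n$. There, by (A.4),

$$|\Phi(z)|\le j\rho_3^{j-1}e^{-\delta L}e^{y\Re z-L\kappa(z)}|z+2|^{-2}.$$

This bounds the integral over $\Re z=s$. On the support of $\bar\partial\chi$, we have $|m(z)|^2\ge\rho_1^2>m(2s)$, so $\kappa(z)\ge\Re z-s$ by (2.2). Hence

$$y\Re z-L\kappa(z)\le sy+(\Re z-s)(y-L),$$

which bounds the area integral and proves (A.6).

*Step 3: the Hellinger distance.* Level $0$ has the same law under both hypotheses. Let $\varphi$ be the standard Gaussian density. For $j\ge1$, the density of $Y_{jk}/\varepsilon$ under $Q_i$ is $V_i+\tilde V_i$, where

$$V_i(t)=2^{-j}\int_{x\le L}\varphi(t-e^{L-x})\,\nu_i^{*j}(dx),$$

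$$\tilde V_i(t)=2^{-j}\int_{x>L}\varphi(t-e^{L-x})\,\nu_i^{*j}(dx)+\{1-2^{-j}\nu_i^{*j}(\mathbb R)\}\varphi(t).$$

The squared Hellinger distance between finite measures is subadditive, and it decreases under Markov kernels. The measure $\nu_0^{*j}$ dominates the one with density $\lambda_j=\omega(1-\omega)^{j-1}\lambda*\nu^{*(j-1)}$. Therefore

$$\int\big(V_1^{1/2}-V_0^{1/2}\big)^2\le2^{-j}\int_{x\le L}\min\big(|\Delta_j|,\Delta_j^2/\lambda_j\big)\,dx .$$

Next, $\tilde V_0\ge\omega\varphi/4$, and

$$2^j(\tilde V_1-\tilde V_0)(t)=\int_{x>L}\{\varphi(t-e^{L-x})-\varphi(t)\}\Delta_j(x)\,dx-\varphi(t)\int_{x\le L}\Delta_j(x)\,dx .$$

For $0\le b\le1$, we have $\int\{\varphi(\cdot-b)-\varphi\}^2/\varphi=e^{b^2}-1\le2b^2$. Apply Minkowski's inequality in $L^2(1/\varphi)$ and sum over the $2^j$ coefficients of every level. The squared Hellinger distance between $\mathbb P_{Q_0}$ and $\mathbb P_{Q_1}$ is then at most $S_1+8S_2/\omega$, where

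$$S_1=\sum_{j\ge1}\int_{x\le L}\min\big(|\Delta_j|,\Delta_j^2/\lambda_j\big)\,dx,\qquad S_2=\sum_{j\ge1}2^{-j}\Big(\int\min(1,e^{L-x})|\Delta_j(x)|\,dx\Big)^2 .$$

*Step 4: above the noise.* Only $j\le1+L/a$ and $x\in[\delta L,L]$ contribute to $S_1$. It is thus enough to show that the integrand is at most $e^{-\delta L/2}$ for large $n$, uniformly in $j$ and $x$.

Suppose not. Along a subsequence there are violating pairs $(j,x)$ such that $j/L\to\tau$ and $x/L\to b+\delta$, with $\tau,b\ge0$. Put

$$\Lambda=\inf_{s>0}\{\tau\log m(2s)+2sb\}.$$

Apply (A.6) for each fixed $s$ and $\rho>m(2s)^{1/2}$, with $B$ large. This gives

$$\limsup L^{-1}\log|\Delta_j(x)|\le-\delta+\Lambda/2 .$$

If $\Lambda\le0$, this is already a contradiction.

If $\Lambda>0$, then $\tau>0$. We have $\lambda_j(x)\ge cL^{-3}\nu^{*(j-1)}([0,x-a])$, and $(x-a)/(j-1)\to(b+\delta)/\tau>b/\tau$. Cramér's bound yields $\liminf L^{-1}\log\lambda_j(x)\ge\Lambda$. Thus $\Delta_j(x)^2/\lambda_j(x)\le e^{-2\delta L+o(L)}$, again a contradiction. Hence $S_1\to0$.

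*Step 5: below the noise.* Since $m(1)=\sqrt2\,\mathrm EW<\sqrt2$, there is $B<1$ with $m(B)<\sqrt2$. Choose $s<\min(B,\delta/2)$. As $m(2s)<2$, we can apply (A.6) with some $\rho<\sqrt2$. It gives

$$\int\min(1,e^{L-x})|\Delta_j(x)|\,dx\le Ce^{-\delta L}\rho^j\int_0^\infty e^{sy+(B-s-1)(y-L)_+}\,dy\le C\rho^je^{-\delta L/2}.$$

Therefore $S_2/\omega\le CLe^{-\delta L}\sum_j(\rho^2/2)^j\to0$. ∎

**Proof of Theorem 3.3.** Suppose that a sequence of scaling functions converges locally uniformly to $\zeta_P$, and that $h_n\to h>h_{\min}$. Then the critical orders $q_c$ converge. By convexity, the minimizers in (2.1) exist for large $n$ and converge to $q_h$.

(a) It suffices to consider outcomes in $\Omega_n$, laws $Q_n\in\mathcal C_n$ and points $h_n\to h\in K'$. By the proof of Theorem 3.1, both $\zeta_{Q_n}$ and $\zeta_{P_n}$ converge locally uniformly to $\zeta_P$. Let $I$ be a small compact interval around $q_h$, and put $e_n=\sup_I|\zeta_{Q_n}-\zeta_{P_n}|$. By concavity, the derivatives of both functions are bounded below on $I$ by a positive constant.

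If $q'$ is the minimizer for one of the two laws, then $q'+Ce_n$ is admissible in (2.1) for the other. Hence $|d_{Q_n}(h_n)-d_{P_n}(h_n)|\le C'e_n$. We conclude by (3.2) and the continuity of $u$, taking $I$ small enough.

(b) Use the laws $Q_0,Q_1$ of the previous proof, with $q=q_h$. For large $n$, the minimizer $q'$ for $Q_1$ lies in the interval of (A.5). Then $\zeta_{Q_0}(q')\ge\zeta_{Q_1}(q')\ge1$, so $q'$ is admissible for $Q_0$. Consequently

$$d_{Q_1}(h)-d_{Q_0}(h)\ge\zeta_{Q_0}(q')-\zeta_{Q_1}(q'),$$

and the two-point argument applies. ∎

**Proof of Proposition 3.4.** (i) The function $v_0(z)=\min(\Re z,p/2)$ is a superharmonic majorant of $\kappa$. If $m(q)^2\ge m(0)$, then $\kappa(q)=q$. The rest follows from Lemma 2.1.

(ii) If $P$ is lacunary, then $m(z)=2^{\eta-(\alpha+1/2)z}$, and (2.2) gives $\kappa=v_0$.

Otherwise, the second inequality in (A.3) is strict unless $r=p$, and the first is strict at $z=p+it$ for small $t\ne0$. Where either is strict, we have $\kappa<v_0$. So for $q\ge p/2$, $q\neq p$, there is a smooth bounded domain $O$, containing $p/2$ and $q$, on whose closure $\kappa<v_0$.

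Let $v_1$ be the Poisson modification of $v_0$ in $O$. Since $v_0$ is not harmonic near $p/2$, we have $v_1<v_0$ throughout $O$. For small $t>0$, the function $(1-t)v_0+tv_1$ is still a superharmonic majorant of $\kappa$. Hence $u(q)<p/2$. The case $q<p/2$ follows from (i).

(iii) We have $\kappa\ge p/4$ on a small disc centred at $p$. Outside this disc, the minimum principle gives

$$u(z)\ge c\log|(z+p)/(z-p)|. \tag{A.7}$$

Thus $u(q)\ge c'/q$ for $q\ge p$.

Suppose that $\nu$ has a density, and choose $b$ with $0<\nu([0,b])<1$. As $r\to\infty$, $m(r)$ is equivalent to $\int_{x\le b}e^{-rx}\nu(dx)$. The Cauchy–Schwarz inequality then gives $m(r)^2<m(2r)$ for all $r$ beyond some $B$. So $\kappa(z)>0$ forces $\Re z\le B$ and $|m(z)|^2>m(2B)$. By the Riemann–Lebesgue lemma, which is uniform for $0\le\Re z\le B$, the function $\kappa$ has bounded support. It is therefore majorized by the positive harmonic function $C\,\Re\{1/(1+z)\}$.

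If $\nu$ is purely atomic, then $t\mapsto m(p+it)$ is almost periodic. Hence $\kappa\ge p/4$ on discs of a fixed radius, centred at a relatively dense set of points of the line $\Re z=p$. Translates of (A.7) give $u\ge c$ on that line. The minimum principle for functions bounded below extends this bound to $\Re z\ge p$. ∎

**Proof of Theorem 4.1.** Undoing the signs and permutations leaves the noise standard Gaussian and independent of the cascade. It does not change the counts $N_j$. We may thus assume that $w_{jk}=c_{jk}$.

Let $H_j$ be the empirical law of $(c_{jk})_k$, and let $\mathcal F_j$ be generated by the cascade up to level $j$. Given $\mathcal F_j$, both $N_j$ and $N_{j+1}$ count independent variables, with respective means $N_j^{H_j}$ and $N_{j+1}^{H_j\cdot P}$. By Lemma A.1, $\Omega_n$ has probability at least $1-\pi_n$. This proves the first assertion.

The martingales $\mathcal M_j(z)=m(z)^{-j}\sum_k(2^{-j/2}c_{jk})^z$ have mean one. For $s>0$, $\mathcal M_j(2s)$ is non-negative, hence almost surely bounded. So $F_j(x)\le A\,m(2s)^je^{2sx}$ for a finite random $A$.

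Given $\mathcal F_j$, the function $F_{j+1}$ counts independent variables and has mean $\nu*F_j$. Both functions are at most $2F_j$. Lemma A.1 with $y=j+1$ and the Borel–Cantelli lemma give $|R_{j+1}|\le A'(j+1)F_j^{1/2}$ for a finite random $A'$. Almost surely, (A.2) therefore holds for every rational $s>0$ and every $\rho>m(2s)^{1/2}$.

Fix $z$ with $\kappa(z)>0$. The partial sums defining $Z(z)$ equal $m(z)^{-j}\mathcal LF_j(z)=\mathcal M_j(z)/z$. Furthermore,

$$\mathrm E|\mathcal M_j(z)-\mathcal M_{j-1}(z)|^2\le\{m(2\Re z)/|m(z)|^2\}^j,$$

and the ratio is less than one. Thus $\mathcal M=zZ(z)$ is the $L^2$ limit of the martingale and has mean one.

We claim that $\mathcal M\ne0$ almost surely on $S$. This is clear if $\mathcal M$ is constant. Otherwise, $\theta=\sup_w\mathbb P(\mathcal M=w)<1$. Given $\mathcal F_j$, the variable $\mathcal M$ is a linear combination of independent copies of itself, and the combination is non-trivial if level $j$ has a non-zero coefficient. On $S$, therefore, $\mathbb P(\mathcal M=0\mid\mathcal F_j)\le\theta$ for all $j$. Lévy's zero–one law proves the claim.

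By Fubini's theorem, almost surely on $S$, we have $Z(z)\ne0$ for almost every $z$ with $\kappa(z)>0$. For such a realization of the cascade, the proof of Theorem 3.1(b) applies with $P_n=P$. It shows that (3.2) holds on $\Omega_n$ for all $n$ beyond a finite threshold depending on that realization. ∎

**Proof of Lemma A.1.** Put $\mu=\mathrm EN(t)$. The Chernoff bounds for the two tails of $N(t)$ at a point $b$ have exponent $b\log(b/\mu)-b+\mu\ge(\sqrt b-\sqrt\mu)^2$. Hence $\mathbb P(|N(t)^{1/2}-\mu^{1/2}|>y)\le2e^{-y^2}$.

If the laws are continuous, apply this at points where $\mathrm EN(t)=1,\dots,M-1$, and use monotonicity between them. In general, replace $X_i$ by $X_i-\tau U_i$, with independent $U_i$ uniform on $(0,1)$. The counts and their means converge pointwise as $\tau\downarrow0$, and Fatou's lemma concludes. ∎

**Proof of Lemma A.2.** Set $\phi(v)=\int\beta(y)1_{|v|>e^y}\,dy$. This function is smooth and even, equal to $0$ on $[-e,e]$ and to $1$ outside $[-e^2,e^2]$. With $U\sim H$,

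$$\beta*F_j^H(x)=2^j\,\mathrm E\,\phi(e^x2^{-j/2}U).$$

Put $b=\varepsilon e^x\le\varepsilon^\delta$, fix an integer $R\ge1/\delta$, and define

$$\phi_b=\sum_{i=0}^{R-1}\frac{(-b^2/2)^i}{i!}\,\phi^{(2i)} .$$

Taylor's formula gives $\mathrm E\phi_b(v+b\xi)=\phi(v)+O(b^{2R})$, uniformly in $v$. Since $2^jb^{2R}\le n\varepsilon^2=\sigma^2$,

$$\beta*F_j^H(x)=\int_e^{e^2}\phi_b'(v)\,N_j^H(ve^{-x})\,dv+O(1).$$

The same holds for $H'$, and $\phi_b'$ is bounded uniformly in $b\le1$. By assumption,

$$|N_j^H-N_j^{H'}|\le2\log n\,\{2(N_j^H)^{1/2}+2\log n\}.$$

Finally, for $v\ge e$,

$$N_j^H(ve^{-x})\le F_j^H(x)+n\,\mathbb P(|\xi|>\varepsilon^{-\delta})\le F_j^H(x)+C .$$

The three displays together prove the lemma. ∎

**Proof of Lemma A.3.** Set $\ell=(1-\delta)L$ and $\Gamma_j=\beta*(\nu_P-\nu_Q)*F_j$. For $j<J$, let $H'$ be a law witnessing (3.1) for $Q$ at level $j$. By (A.1),

$$\Gamma_j=\beta*\big(F_{j+1}^{H_j\cdot P}-F_{j+1}^{H'\cdot Q}\big)+\nu_Q*\beta*\big(F_j^{H'}-F_j\big).$$

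The measure $\nu_Q$ is carried by the positive half-line and $F_j$ is non-decreasing. Lemma A.2 therefore gives $|\Gamma_j(x)|\le CL^2\{1+F_j(x)^{1/2}\}$ for $x\le\ell$. We also have $|\Gamma_j|\le2F_j$. Combining the two bounds with (A.2),

$$|\Gamma_j(x)|\le CAL^2\rho^je^{sx},\qquad x\le\ell .$$

For large $n$ we have $Ja\ge\ell$, so $\Gamma_j$ vanishes on $x\le\ell$ when $j\ge J$.

Put $\Gamma_j^\ell=\Gamma_j1_{x\le\ell}$ and $\Gamma_{-1}^\ell=0$, and define

$$\Xi_j=\Gamma_j^\ell-\nu_P*\Gamma_{j-1}^\ell-\beta*(\nu_P-\nu_Q)*R_j,\qquad j\ge0 .$$

By the definition of $R_j$, the function $\Xi_j$ vanishes on $x\le\ell$. It is bounded everywhere by $CAL^2\rho^je^{sx}$. Hence

$$|\mathcal L\Xi_j(z)|\le CAL^2\rho^je^{-(\Re z-s)\ell}.$$

Multiply $\mathcal L\Xi_j(z)$ by $m_P(z)^{-j}$ and sum over $j$. The terms in $\Gamma^\ell$ telescope to zero, leaving

$$\sum_{j\ge0}m_P(z)^{-j}\mathcal L\Xi_j(z)=-\mathcal L\beta(z)\{m_P(z)-m_Q(z)\}Z(z).$$

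The left-hand side is bounded by a geometric series of ratio $\rho/\rho'$. ∎

**Proof of Lemma A.4.** The functions $v_n=L^{-1}\log|g_n|$ are subharmonic, or identically $-\infty$, and are uniformly bounded above. Take a subsequence along which $v_n(q_n)$ tends to its upper limit, which we may assume finite. By compactness, a further subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function $v$.

Then $v\le-\kappa$ almost everywhere. This holds everywhere, by the sub-mean inequality and the continuity of $\kappa$. Thus $-v$ is a superharmonic majorant of $\kappa$, and $v\le-u$.

Now $v_n(q_n)$ is at most the mean of $v_n$ over the disc of centre $q_n$ and small radius $r$. This mean converges to that of $v$ over the disc of centre $q$, which in turn tends to $v(q)$ as $r\to0$. ∎

**Proof of Lemma A.5.** Let $0<\tau<1$, and define

$$\tilde u(z)=\min\{u(z)+2\tau+\tau\Re z,\ \Re z+\tau\}\quad(\Re z>0),\qquad\tilde u(z)=\Re z+\tau\quad(\Re z\le0).$$

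This function equals $\Re z+\tau$ on $\Re z<\tau$, so it is superharmonic on $\mathbb C$. It satisfies $\tilde u\ge\kappa+\tau/2$ on $\Re z\ge-\tau/2$, and $\tilde u\ge1\ge\sup\kappa$ on $\Re z\ge1/\tau$. By the uniform continuity in Lemma 2.1, there is $r\in(0,\tau/4]$ such that

$$\inf_{|z'-z|\le r}\tilde u(z')\ge\kappa(z),\qquad\Re z\ge-r. \tag{A.8}$$

The map $w(z)=(z-q)/(z+q+4)$ sends $\Re z>-2$ onto the unit disc, and $q$ to $0$. Apply the extension theorem to $v=-(M/2)\,\tilde u\circ w^{-1}$, and put $G_1=(F\circ w)\,w'$. Then

$$\int_{\Re z>-2}|G_1|^2e^{M\tilde u}\,dA\le C_0,\qquad|G_1(q)|^2=w'(q)^2e^{-M\tilde u(q)}.$$

The sub-mean inequality and (A.8) give $|G_1(z)|^2\le C_1e^{-M\kappa(z)}$ on $\Re z\ge-r$, where $C_1=C_0/(\pi r^2)$. Set

$$G(z)=C_1^{-1}G_1(z)\,\overline{G_1(\bar z)}\,(z+2)^{-2}.$$

Since $\kappa$ is symmetric, $G$ satisfies the required upper bound. Moreover,

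$$G(q)\ge c\exp[-M\{u(q)+(2+q)\tau\}],$$

with $c$ independent of $M$. It remains to choose $\tau$ small and then $M$ large.

Finally, $-M^{-1}\log|G|$ is a superharmonic majorant of $\kappa$. It is continuous at $q$, with value less than $u(q)+\delta$. Hence $u$ is upper semicontinuous at $q$. Being superharmonic, it is also lower semicontinuous. ∎
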